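\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exemple}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ev}{{\mathrm{e}}}
\newcommand{\od}{{\mathrm{o}}}

\title{When can Virtual Historical Simulation be right?\\
Rigidity of univariate methods for the conditional VaR\\ of large portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

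\begin{document}
\maketitle

\begin{abstract}
A univariate method computes the conditional Value-at-Risk (VaR) of a portfolio from the returns that its current composition would have earned in the past. We determine the markets in which any such method can be right. In the general conditional location-scale model, suppose that some univariate method recovers the full-information VaR of every portfolio at a single risk level. Then either the conditional interquantile ranges are constant, or the returns follow an autoregression with quadratic ARCH errors whose lag coefficients are scalars, and the quantiles of the innovation at that level are elliptical. The proof reduces the question to a non-convex form of Banach's isometric problem. For spherical innovations, the characterization is stable under multiplicative errors. Without the location-scale structure, an infinite market admits an exact univariate method at all levels if and only if it is an autoregression with scalar random coefficients. Finally, in large constant-correlation GARCH markets, a simple long-only strategy drives the violation rate of every univariate method with tight VaR figures to one half.
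\end{abstract}

\section{Introduction}

Banks that use internal models for market risk must report a daily Value-at-Risk (VaR) and backtest it against their trading results. The positions being measured are chosen by traders who watch the prices of all assets. The relevant quantity is therefore the VaR conditional on the past of the whole market. Computing it from a multivariate model is difficult when the assets are numerous.

The usual shortcut is to freeze the current composition, to reconstruct the returns it would have earned, and to work with this single series. Francq and Zako\"ian (2019) fit a volatility model to these virtual returns, call the procedure Virtual Historical Simulation (VHS), and establish its asymptotic normality for a fixed composition. Their target is defined in terms of the virtual returns alone. They ask whether VHS also approximates the full-information VaR, and find by simulation that the answer depends strongly on the parameters of the market. Comparisons of univariate and multivariate risk forecasts have likewise reached mixed conclusions: see Berkowitz and O'Brien (2002), Santos, Nogales and Ruiz (2013), and Caporin, Girolimetto and Lopetuso (2026).

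The available theory concerns particular families of models. Nijman and Sentana (1996) showed that linear combinations of multivariate GARCH processes are in general only weak GARCH processes. Comte and Lieberman (2000) expressed second-order noncausality through restrictions on GARCH parameters. On the positive side, it is well known that every portfolio follows a GARCH(1,1) equation in the scalar BEKK model of Ding and Engle (2001), a model which Caporin and McAleer (2008) derived from a random coefficient autoregression. We know of no converse. These results leave open whether a more flexible univariate model, possibly nonparametric and different for each portfolio, could be right in a much wider class of markets.

The aim of this article is to settle that question. We allow \emph{every} function of the composition and of the infinite virtual history, so that neither estimation error nor the choice of a univariate specification plays a role. There are four results.
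\begin{enumerate}
\item In the general model $y_t=\mu_t+\Sigma_t\eta_t$, we characterize the markets in which such a function gives the full-information VaR of all portfolios at one level (Theorem~\ref{main}). Apart from a case without volatility clustering, the only possibility is the quadratic ARCH model of Sentana (1995), with scalar lag coefficients. The quantiles of $\eta_t$ at that level are forced to be elliptical.
\item With spherical innovations, a method that is right up to a multiplier $\lambda$ can exist only if the market is close to this class. For $m\ge4$ assets and at most $m$ lags, the VaRs are within a factor $\lambda^7$ of those of a scalar quadratic model (Theorem~\ref{stab}).
\item Without the location-scale structure, exactness at all levels in a market with infinitely many assets characterizes autoregressions with scalar random coefficients (Theorem~\ref{rca}).
\item In large markets where each asset has its own ARCH effect, a strategy holding two assets at a time has a violation rate tending to $1/2$. No fixed multiplier prevents this, and neither does the use of $m/20$ additional market indices (Theorem~\ref{half}).
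\end{enumerate}
Ju and Pearson (1999) showed that a trader can exploit the estimation error of a VaR model. The effect in the last result is different, since it persists when the law of the market is known.

The first three results rest on one observation. A univariate method is a function on the space of pairs (composition, virtual history), and each history of the market selects an $m$-dimensional linear subspace of that space. If the method is exact in a location-scale model, its restrictions to all these subspaces are copies of one function, up to a linear change of variable and a linear term. This is the setting of Banach's question whether a normed space with mutually isometric $m$-dimensional subspaces is a Hilbert space. Gromov (1967) answered it for even $m$, and Lu and Yang (2026) for all odd $m$. We adapt their arguments to quantile functions, which are neither convex nor symmetric.

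Section~\ref{secrules} defines univariate rules and relates their exactness to backtesting. Section~\ref{secmain} states the results, Section~\ref{secill} applies them to standard models, and Section~\ref{seccon} concludes. The geometric argument and the proofs are in the appendices.

\section{Univariate rules for the conditional VaR}\label{secrules}

\subsection{Histories and portfolios}

Let $y_t\in\R^m$, $m\ge2$, be the vector of returns, and let $\cF_t=\sigma(y_s,s\le t)$. A portfolio is a vector $x\in\R^m$ of exposures, the remaining wealth being held in cash. Its return is $x'y_t$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

Fix positive weights $\delta_1,\delta_2,\dots$, and let $U$ be the Hilbert space of real sequences such that $\|u\|^2=\sum_j\delta_ju_j^2<\infty$. A \emph{history} is a sequence $Y=(Y(1),Y(2),\dots)$ of vectors of $\R^m$ which belongs to $\cY=U^m$. The observed history is $Y_{t-1}=(y_{t-1},y_{t-2},\dots)$. The \emph{virtual history} of the portfolio $x$ is
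$$x'Y=\bigl(x'Y(1),x'Y(2),\dots\bigr)\in U.$$
We put $W=\R^m\times U$, with its Hilbert norm, and make the following assumption.
\begin{itemize}
\item[{\bf A1:}] The process $(y_t)$ is strictly stationary and $Y_{t-1}\in\cY$ a.s. The law of $y_t$ given $\cF_{t-1}$ is $K(Y_{t-1})$, where $Y\mapsto K(Y)$ is weakly continuous on $\cY$ and each $K(Y)$ is equivalent to the Lebesgue measure.
\end{itemize}
The continuity requirement expresses that the remote past has a small effect. For the usual GARCH recursions one takes $\delta_j=\delta^j$ with $\delta<1$ close to 1. Then $Y_{t-1}\in\cY$ a.s.\ as soon as $E\log^+|y_t|<\infty$.

Given a level $\alpha\in(0,1/2)$, let $-V(x,Y)$ be the $\alpha$-quantile of $x'y$ when $y$ has the law $K(Y)$. Under {\bf A1} the function $V$ is continuous. The full-information VaR is
$$\VaR^{(\alpha)}_{t-1}(x'y_t)=V(x,Y_{t-1}).$$

\subsection{Exact rules and backtests}

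A \emph{univariate rule} is a Borel function $\rho:W\to\R$. It reports the VaR $\rho(x,x'Y_{t-1})$ for the portfolio $x$. Plain historical simulation is a rule. So is the VHS estimator, for any volatility model and any sample size, and so is the VaR conditional on the infinite virtual past. A rule may depend on the law of the market. We call it \emph{exact} at level $\alpha$ if, for each $x\neq0$,
\begin{equation}\label{exact}
\rho(x,x'Y_{t-1})=\VaR^{(\alpha)}_{t-1}(x'y_t)\quad\text{a.s.}
\end{equation}

A \emph{strategy} is a Borel function $a_{t-1}=a(Y_{t-1})\in\R^m$ such that $P(a_{t-1}\ne0)>0$. Its \emph{violation rate} is
$$P\bigl\{a_{t-1}'y_t<-\rho(a_{t-1},a_{t-1}'Y_{t-1})\bigm| a_{t-1}\neq0\bigr\}.$$
In an ergodic market, this is the long-run frequency of violations over the days on which a position is held. The next lemma shows that exactness is required both for consistent estimation and for passing backtests.

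\begin{lem}\label{equiv}
Under {\bf A1}, the following statements are equivalent.
\begin{itemize}
\item[i)] There is an exact rule at level $\alpha$.
\item[ii)] There are rules $\rho_n$ such that $\rho_n(x,x'Y_{t-1})\to\VaR^{(\alpha)}_{t-1}(x'y_t)$ in probability, for each $x\ne0$.
\item[iii)] There is a rule whose violation rate equals $\alpha$ for every constant strategy, and is at most $\alpha$ for every strategy.
\item[iv)] $V(x,Y)=V(x,\tilde Y)$ whenever $x'Y=x'\tilde Y$.
\end{itemize}
\end{lem}

\subsection{Scalar dynamics}

A function from $\cY$ to $\R^m$ is called \emph{scalar linear} if it has the form $\nu+\sum_j\phi_jY(j)$, where $\nu\in\R^m$ and $u\mapsto\sum_j\phi_ju_j$ is a continuous linear form on $U$. A function $H$ from $\cY$ to the symmetric $m\times m$ matrices is called \emph{scalar quadratic} if $x'H(Y)x=Q(x,x'Y)$ for some continuous nonnegative quadratic form $Q$ on $W$. In coordinates,
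\begin{equation}\label{qarch}
H(Y_{t-1})=\Omega+\sum_{j\ge1}\bigl(b_jy_{t-j}'+y_{t-j}b_j'\bigr)+\sum_{j,k\ge1}c_{jk}\,y_{t-j}y_{t-k}',
\end{equation}
where the $b_j$ are vectors and the $c_{jk}=c_{kj}$ are \emph{real numbers}. The double series is the limit of its sums over $j,k\le p$. Under \eqref{qarch}, each quantity $x'H(Y_{t-1})x$ has the quadratic ARCH form, with coefficients $c_{jk}$ that do not depend on $x$.

\begin{exemple}\label{exbekk}
Consider a stationary nonanticipative solution, with finite variance, of
$$y_t=H_t^{1/2}\eta_t,\qquad H_t=\Omega_0+a(y_{t-1}-\gamma)(y_{t-1}-\gamma)'+\beta H_{t-1}.$$
Here $\Omega_0$ is positive definite, $a\ge0$, $0\le\beta<1$, $\gamma\in\R^m$, and the $\eta_t$ are iid and spherical with a positive density. For $\gamma=0$ this is the scalar BEKK model. The variable $\sigma_t^2(x)=x'H_tx$ satisfies
$$\sigma_t^2(x)=x'\Omega_0x+a(x'y_{t-1}-x'\gamma)^2+\beta\sigma_{t-1}^2(x),$$
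and $x'y_t/\sigma_t(x)$ is independent of $\cF_{t-1}$. The target of VHS based on this univariate equation is therefore the full-information VaR, for all portfolios, all levels and all $m$.
\end{exemple}

\section{Validity of the univariate approach}\label{secmain}

\subsection{Exactness at one risk level}

We first consider the general multivariate model of Francq and Zako\"ian (2018; 2019, Appendix A). No parametric form and no moment is assumed. For a random vector $\eta$ of $\R^m$, let $-v(b)$ be the $\alpha$-quantile of $b'\eta$.
\begin{itemize}
\item[{\bf A2:}] $K(Y)$ is the law of $\mu(Y)+\Sigma(Y)\eta$, where $\eta$ has an a.e.\ positive density, $\mu$ and $\Sigma$ are continuous on $\cY$, and $\Sigma(Y)$ is nonsingular for all $Y$.
\item[{\bf A3:}] The function $v$ is Lipschitz on $\R^m$.
\end{itemize}
Assumption {\bf A3} holds when $\eta$ is spherical. It also holds when $\eta$ has a continuous positive density bounded by $C(1+|z|)^{-m-\varepsilon}$ for some $\varepsilon>0$.\footnote{Near a point where $b_1\neq0$, compute $P(b'\eta\le s)$ by integrating first in $z_1$. The derivatives of the inner integral in $(b,s)$ are bounded by a multiple of $(1+|(z_2,\dots,z_m)|)^{1-m-\varepsilon}$, which is integrable on $\R^{m-1}$. By the implicit function theorem, $v$ is $C^1$ away from 0. It is also positively homogeneous.} Under {\bf A2},
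\begin{equation}\label{Vls}
V(x,Y)=-x'\mu(Y)+v\bigl(\Sigma(Y)'x\bigr).
\end{equation}
The main result of the paper is the following.

\begin{theo}\label{main}
Let $m\ge2$ and $\alpha\in(0,1/2)$, and let {\bf A1--A3} hold. An exact univariate rule exists at level $\alpha$ if and only if at least one of the following conditions is satisfied.
\begin{itemize}
\item[a)] For some function $h$ and some continuous linear form $u\mapsto\sum_j\phi_ju_j$ on $U$,
$$V(x,Y)=h(x)-\sum_{j\ge1}\phi_j\,x'Y(j)\quad\text{for all $x$ and $Y$}.$$
\item[b)] For some $c\in\R^m$ and some positive definite matrix $M$,
$$v(b)=c'b+(b'Mb)^{1/2}\quad\text{for all }b\in\R^m,$$
the function $\mu-\Sigma c$ is scalar linear, and the function $H=\Sigma M\Sigma'$ is scalar quadratic.
\end{itemize}
In case b), writing $r_s^*=x'y_s$ for the virtual returns,
\begin{equation}\label{form}
\VaR^{(\alpha)}_{t-1}(x'y_t)=-x'\nu-\sum_j\phi_jr^*_{t-j}
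+\Bigl\{x'\Omega x+2\sum_j(x'b_j)r^*_{t-j}+\sum_{j,k}c_{jk}r^*_{t-j}r^*_{t-k}\Bigr\}^{1/2}.
\end{equation}
\end{theo}

\begin{rem}
In case a), the conditional interquantile range $V(x,Y)+V(-x,Y)$ does not depend on $Y$. As soon as this range varies over time for one portfolio, exactness thus imposes three things: the functional form \eqref{form}, lag coefficients $\phi_j$ and $c_{jk}$ common to all portfolios, and elliptical $\alpha$-quantiles for the innovation. If one of them fails, Lemma~\ref{equiv} shows that no univariate estimator is consistent for all portfolios. It also shows that every rule calibrated on constant portfolios is violated too often by some strategy.
\end{rem}

\begin{rem}
Theorem~\ref{main} also holds for the Expected Shortfall, with $v(b)$ the Expected Shortfall of $b'\eta$ and with {\bf A3} replaced by $E|\eta|<\infty$. Indeed, the proof uses only \eqref{Vls} and the facts that $v$ is Lipschitz and positively homogeneous, with $v(b)+v(-b)>0$ for $b\ne0$.
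\end{rem}

In the spherical case, forbidding short sales or cash does not enlarge the class of markets.

\begin{cor}\label{long}
Let {\bf A1--A2} hold with $\mu=0$ and $\eta$ spherical. Suppose that a rule satisfies \eqref{exact} for all $x$ in a nonempty relatively open subset of $\{x:x_i>0,\ \sum_ix_i=1\}$. Then $\Sigma\Sigma'$ is scalar quadratic. Hence an exact rule exists for all portfolios at every level.
\end{cor}

\subsection{Exactness up to a multiplier}

Regulators multiply the reported VaR by a safety factor. It is thus natural to ask only that, for some $\lambda\ge1$ and each $x\ne0$,
\begin{equation}\label{mult}
\VaR^{(\alpha)}_{t-1}(x'y_t)\le\rho(x,x'Y_{t-1})\le\lambda\,\VaR^{(\alpha)}_{t-1}(x'y_t)\quad\text{a.s.}
\end{equation}
Let $\cY_p$ be the set of histories such that $Y(j)=0$ for $j>p$. These are the histories used when a volatility is computed from $p$ observations and zero initial values.

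\begin{theo}\label{stab}
Let {\bf A1--A2} hold with $\mu=0$ and $\eta$ spherical, and write $V(x,Y)^2=x'H(Y)x$. Suppose that a rule satisfies \eqref{mult}. For $p\ge1$, let $k=\lceil2\log(m+p)/\log m\rceil$. Then there is a scalar quadratic function $H_p$, involving only $p$ lags, such that
$$H(Y)\preceq H_p(Y)\preceq\lambda^{4k+2}H(Y)\qquad\text{for all }Y\in\cY_p.$$
\end{theo}

\begin{rem}
If the market is Markov of order $p$, the inequalities hold for all $Y$. The quadratic ARCH rule $\{x'H_p(Y)x\}^{1/2}$ then satisfies \eqref{mult} with the multiplier $\lambda^{2k+1}$. For $m\ge4$ and $p\le m$ this is $\lambda^7$. The exponent remains bounded as long as $p$ grows at most polynomially with $m$.
\end{rem}

\subsection{Exactness without the location-scale structure}

We now drop {\bf A2--A3}, so that the shape of the conditional distribution may depend on the past. In exchange, we require exactness at every level $\alpha\in(0,1/2)$.

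\begin{theo}\label{rca}
i) Under {\bf A1}, exact rules exist at every level if and only if there is a continuous function $\Phi:W\to\mathbb{C}$, positive definite on every subspace of dimension $m$, such that
\begin{equation}\label{cf}
\int e^{ix'y}K(Y)(dy)=\Phi(x,x'Y)\quad\text{for all $x$ and $Y$}.
\end{equation}
In that case, if every $K(Y)$ has finite second moments, the mean of $K(Y)$ is scalar linear and its covariance matrix is scalar quadratic.

ii) Consider an infinite sequence of assets. Suppose that, for each $m\ge2$, the first $m$ assets satisfy {\bf A1} with a kernel $K_m$ and the same weights $(\delta_j)$. Exact rules exist for every $m$ and every level if and only if there are real random variables $(B_i)_{i\ge1}$ and $(A_j)_{j\ge1}$ such that, for all $m$ and $Y$, $K_m(Y)$ is the law of
$$(B_1,\dots,B_m)'+\sum_{j\ge1}A_jY(j),$$
where the series converges in probability.
\end{theo}

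The markets in ii) have the conditional laws of the autoregression $y_t=B_t+\sum_jA_{tj}y_{t-j}$, where the coefficients are iid over time and each $A_{tj}$ is a scalar shared by all assets. Random coefficient autoregressions were studied by Nicholls and Quinn (1982) and used as volatility models by Tsay (1987). The theorem shows that the univariate approach presupposes them.

\subsection{Violation rates in large markets}

Failure of exactness would matter little if it were confined to rare histories. With many assets, however, a rare configuration is present in some small portfolio on almost every day. Consider a sequence of stationary markets indexed by $m$.
\begin{itemize}
\item[{\bf A4:}] $y_t=\tau_t\Sigma_t\zeta_t$, where $\Sigma_t$ is $\cF_{t-1}$-measurable, $\zeta_t\sim\mathcal N(0,I_m)$, $\tau_t>0$ has a law which does not depend on $m$ or $t$, and $\tau_t$, $\zeta_t$, $\cF_{t-1}$ are independent. For some $\kappa>0$ which does not depend on $m$,
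$$\Sigma_t\Sigma_t'\succeq\kappa\,\mathrm{diag}\bigl(1+y_{1,t-1}^2,\dots,1+y_{m,t-1}^2\bigr).$$
\end{itemize}
This covers constant conditional correlation (CCC) GARCH models with Gaussian or Student innovations, provided that the intercepts, the own ARCH coefficients and the smallest eigenvalue of the correlation matrix are bounded away from zero. The correlation matrix may have strong factors.

Let $n=\lfloor m/2\rfloor$. For $k\le n$, let $x_k$ be the portfolio with weight $1/2$ on each of the assets $2k-1$ and $2k$. Let $\rho_k\ge0$ be the VaR reported for $x_k$ at time $t-1$. We allow $\rho_k$ to be any measurable function of
\begin{equation}\label{info}
Y_{t-2},\qquad x_1'y_{t-1},\dots,x_n'y_{t-1},\qquad g_1'y_{t-1},\dots,g_q'y_{t-1},
\end{equation}
where $g_1,\dots,g_q$ are fixed vectors and $q\le m/20$. This includes every nonnegative univariate rule, even when it is supplemented with the histories of $q$ indices.

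The trader selects the set $S$ of the $\lceil n/2\rceil$ pairs with the lowest reported VaR. Among them, she holds the pair $k^*$ for which $|y_{2k-1,t-1}-y_{2k,t-1}|$ is largest. Ties are broken by the index. This strategy is long-only and fully invested, and requires no knowledge of the model.

\begin{theo}\label{half}
Let {\bf A4} hold, and suppose that the median reported VaR, $\max_{k\in S}\rho_k$, is $o_P(\sqrt{\log m})$. Then
$$P\bigl(x_{k^*}'y_t<-\rho_{k^*}\bigr)\to\frac12\qquad\text{as }m\to\infty.$$
\end{theo}

\begin{rem}
By Markov's inequality, the condition on the median holds when the $\rho_k$ are tight uniformly in $k$ and $m$. It is not affected by a fixed multiplier. The theorem is asymptotic, and the proof gives only a logarithmic rate, so it does not say that the violation rate is near $1/2$ for a few hundred assets. In Example~\ref{exbekk}, by contrast, the exact rule gives this strategy the violation rate $\alpha$ for every $m$.
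\end{rem}

\section{Illustrations}\label{secill}

\subsection{Multivariate GARCH models}

In this subsection the conditional mean is zero, the innovations are spherical, and {\bf A1--A2} are assumed. By Corollary~\ref{long}, an exact rule exists if and only if $H_t=\Sigma_t\Sigma_t'$ has the form \eqref{qarch}.

Consider first the BEKK model $H_t=\Omega_0+Ay_{t-1}y_{t-1}'A'+BH_{t-1}B'$, where $A\neq0$ and $B$ has spectral radius less than 1. The first two lags in \eqref{qarch} require $Ayy'A'=c_{11}yy'$ and $BAyy'A'B'=c_{22}yy'$ for all $y$. Every nonzero vector is then an eigenvector of $A$ and of $BA$. Hence an exact rule exists if and only if $A$ and $B$ are multiples of the identity.

In the CCC-GARCH(1,1) model, the entry $H_{12,t}$ is unchanged when $y_{1,t-1}$ changes sign. In \eqref{qarch} this entry contains $c_{11}y_{1,t-1}y_{2,t-1}$, so that $c_{11}=0$. But $c_{11}$ is also the own ARCH coefficient of every asset. Thus no exact rule exists if one of these coefficients is positive, even when the assets are independent and have identical dynamics.

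In the corrected DCC model of Aielli (2013), $H_t=D_tQ_t^{*-1/2}Q_tQ_t^{*-1/2}D_t$. Here $D_t=\mathrm{diag}(\sigma_{it})$, $Q_t^*$ is the diagonal part of $Q_t$, and, for a correlation matrix $S_0$,
$$Q_t=(1-a-\beta)S_0+a\,Q_{t-1}^{*1/2}D_{t-1}^{-1}y_{t-1}y_{t-1}'D_{t-1}^{-1}Q_{t-1}^{*1/2}+\beta Q_{t-1}.$$
Suppose that each $\sigma_{it}^2$ follows a GARCH(1,1) equation with the same coefficients $(a,\beta)$. Then $\sigma_{it}^2$ and $Q_{ii,t}$ solve the same recursion up to the intercept, so they are proportional, and $H_t$ follows a scalar BEKK equation. Caporin and McAleer (2008) give related conditions for the original DCC model.

This observation agrees with Table 1 of Francq and Zako\"ian (2019). Their designs E and F have volatility coefficients $(0.07,0.92)$ and correlation coefficients $(0.04,0.95)$, and are thus close to the exact class. There, the mean square error of VHS is about 1.5 to 2.5 times that of the multivariate spherical method. In designs A--D, where the assets have different dynamics, the ratio ranges from about 10 to 300.

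\subsection{Univariate specifications and non-spherical innovations}

Suppose that {\bf A1--A3} hold and that an exact rule exists. Suppose also that one portfolio follows a model $r_t^*=\sigma_tu_t$, where $\sigma_t$ is a function of its own past and the $u_t$ are iid and independent of that past. Its conditional interquantile range is proportional to $\sigma_t$. By Theorem~\ref{main}, $\sigma_t^2$ is then a polynomial of degree at most two in the past returns. This excludes genuinely asymmetric GJR models, threshold and exponential GARCH models, and power GARCH models with a power other than 2. A leverage effect remains possible through the linear terms of \eqref{form}, as in Example~\ref{exbekk}.

The law of the innovation can be an obstacle by itself. If $\eta$ has iid symmetric stable components of index $s\in[1,2)$, then $v(b)$ is proportional to $(\sum_i|b_i|^s)^{1/s}$. Only case a) is then possible, whatever $\mu$ and $\Sigma$.

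Finally, let $y_t=B_t+aA_ty_{t-1}$, where the scalar $A_t$ and the components of $B_t$ are iid with the same stable law, and $a>0$ is small. The conditional VaR of $x'y_t$ is proportional to $(\sum_i|x_i|^s+a^s|x'y_{t-1}|^s)^{1/s}$. This market admits exact rules at all levels, and they are not quadratic. Hence {\bf A2} cannot be removed from Theorem~\ref{main}.

\section{Conclusion}\label{seccon}

Using virtual returns avoids estimating a multivariate model, but it does not avoid assuming one. Under our assumptions, the approach is right for all portfolios in a heteroscedastic location-scale market exactly when the dynamics are scalar and quadratic and the quantiles of the innovation are elliptical. The quadratic ARCH equation is then the appropriate specification for VHS. Outside this class, no refinement of the univariate model restores exactness, and in large markets the violation rate can approach one half. The characterization also suggests a diagnostic that needs only univariate fits, since the lag coefficients must agree across virtual portfolios.

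Two questions remain open. Theorem~\ref{stab} concerns errors that are bounded uniformly over histories, and a version for average errors would be useful. The exact rate of convergence in Theorem~\ref{half} is also unknown.

\appendix
\bigskip
\begin{center}{\Large\bf Appendices}\end{center}

\section{A non-convex form of Banach's isometric problem}\label{appgeo}

For a function $f$ on a vector space, let $f^\ev(z)=\{f(z)+f(-z)\}/2$ and $f^\od=f-f^\ev$. Let $\Sp^m$ be the unit sphere of $\R^{m+1}$. A real function on a Euclidean space is called \emph{admissible} if it is Lipschitz and positively homogeneous of degree one, and if $f^\ev>0$ away from the origin.

\begin{prop}\label{geo}
Let $m\ge2$, and let $F$ and $v$ be admissible functions on $\R^{m+1}$ and $\R^m$. Suppose that, for every $n\in\Sp^m$, the set
$$\cP_n=\{A:\R^m\to n^\perp\text{ linear and bijective}\ :\ F\circ A-v\text{ is linear}\}$$
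is nonempty. Then $(v^\ev)^2$ is a positive definite quadratic form and $v^\od$ is linear.
\end{prop}

For norms, this is the theorem of Gromov (1967) and Lu and Yang (2026). For convex $F$, it follows from their theorem and Montejano (1991), as Lu and Yang explain. They also report an unsigned draft on sections of star bodies. Step 3 below is Gromov's argument, and Steps 4 and 5 follow Lu and Yang. Steps 1 and 2 supply the Lipschitz bundle in our setting, and Step 6 treats the odd part.

\begin{proof}
\emph{Step 1: normalization.} For an admissible $f$ on $\R^m$, let $\xi_f$ be uniformly distributed on $C_f=\{f^\ev\le1\}$. Let $\bar f$ be $f$ minus its orthogonal projection in $L^2(C_f)$ on the linear functions. Let $\cL(f)$ be the law of $(\xi_f,\bar f(\xi_f))$. Its support is the graph of $\bar f$ over $C_f$. Therefore $\cL(f_1)=\cL(f_2)$ if and only if $f_1-f_2$ is linear. For $g\in GL_m$ we have $\overline{f\circ g}=\bar f\circ g$, and $\cL(f\circ g^{-1})$ is the law of $(g\xi_f,\bar f(\xi_f))$.

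Neither the hypothesis nor the conclusion changes if we add a linear function to $v$ or make a linear change of variable. We may thus assume that $v=\bar v$ and $E\xi_v\xi_v'=I_m$. The group
$$G=\{g\in GL_m:\ v\circ g-v\text{ is linear}\}$$
is then a closed subgroup of $O(m)$, and $v\circ g=v$ for $g\in G$. Each $\cP_n$ is a single orbit $AG$.

\emph{Step 2: local Lipschitz sections.} For $d\ge2$, let $\Lambda_d(g)$ be the vector of the moments of order at most $d$ of $\cL(v\circ g^{-1})$. It contains the entries of $gg'$. The map $\Lambda_d$ is an orbit map of a linear representation of $GL_m$. The stabilizers $G_d=\{g:\Lambda_d(g)=\Lambda_d(I_m)\}$ form a decreasing sequence of closed subgroups of $O(m)$. Their intersection is $G$, because a compactly supported law is determined by its moments. The dimension of $G_d$, and then its number of components, is eventually constant. So we can fix $d$ such that $G_d=G$.

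The map $\Lambda_d$ now induces an injective immersion of $GL_m/G$. It is an embedding. Indeed, if $\Lambda_d(g_i)\to\Lambda_d(g)$, then $g_ig_i'\to gg'$, so $(g_i)$ is relatively compact in $GL_m$ and its limit points lie in $gG$. Consequently, on a Euclidean neighborhood of any point of the image, there is a smooth map $\Theta$ into $GL_m$ such that $\Lambda_d\circ\Theta$ is the identity on the image.

Near a given point of $\Sp^m$, choose linear bijections $R(n):\R^m\to n^\perp$ depending smoothly on $n$, and let $f_n=F\circ R(n)$. Let $c(n)$ be the vector of the moments of order at most $d$ of $\cL(f_n)$. It is a smooth function of finitely many integrals
$$\int_{C_{f_n}}b^\iota f_n(b)^j\,db=\frac1{m+|\iota|+j}\int_{\Sp^{m-1}}\theta^\iota f_n(\theta)^jf_n^\ev(\theta)^{-m-|\iota|-j}\,d\theta,$$
where $\iota$ is a multi-index of length $|\iota|$. Since $F$ is admissible, $c(n)$ is locally Lipschitz in $n$. Moreover, $R(n)g\in\cP_n$ if and only if $\Lambda_d(g)=c(n)$. Thus $n\mapsto R(n)\Theta(c(n))\in\cP_n$ is a local Lipschitz section. In particular, $\cP=\{(n,A):A\in\cP_n\}$ is a compact principal $G$-bundle over $\Sp^m$.

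\emph{Step 3: even $m$.} The bundle has continuous sections $A_+$ and $A_-$ over the two closed hemispheres. On the equator, $A_+(n)=A_-(n)g(n)$, where $g$ is continuous with values in $G$. Suppose that $G$ is not transitive on $\Sp^{m-1}$, and fix a unit vector $b$. The map $n\mapsto g(n)b$ then omits a point of $\Sp^{m-1}$. It therefore extends to a continuous map $\beta$ from the lower hemisphere to $\Sp^{m-1}$. The fields $A_+(n)b$ and $A_-(n)\beta(n)$ glue into a nowhere vanishing tangent field on $\Sp^m$, which is impossible for even $m$. Hence $G$ is transitive, and $v$ is a positive multiple of $|\cdot|$.

\emph{Step 4: odd $m$, a global family.} The group $\pi_{m-1}(G)$ is finite, because $G$ is a compact Lie group and $m-1$ is even and positive (a consequence of a theorem of Serre; see Lu and Yang, 2026, Lemma 2.2). The sequence $\pi_m(\cP)\to\pi_m(\Sp^m)\to\pi_{m-1}(G)$ is exact. So there is a continuous map $(\varphi_0,A_0):\Sp^m\to\cP$ with $\deg\varphi_0>0$.

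Let $\Pi$ be the nearest-point projection onto $G$ for the Frobenius norm. It is smooth near $G$, and $\Pi(gT)=g\Pi(T)$ for $g\in G$. For $(n,C)$ near $\cP$ in $\Sp^m\times\R^{(m+1)\times m}$, put
$$\Psi(n,C)=B\,\Pi\bigl((B'B)^{-1}B'C\bigr)\in\cP_n,\qquad\text{where }B\in\cP_n.$$
This does not depend on the choice of $B$, and it is locally Lipschitz by Step 2. Approximate $(\varphi_0,A_0)$ uniformly by a smooth map $(\varphi,C)$, and let $A=\Psi(\varphi,C)$. Then $A$ is Lipschitz, $A(s)\in\cP_{\varphi(s)}$, and $\deg\varphi>0$. For some continuous $\ell:\Sp^m\to\R^m$,
\begin{equation}\label{evod}
F^\ev(A(s)b)=v^\ev(b),\qquad F^\od(A(s)b)=v^\od(b)+\ell(s)'b.
\end{equation}

\emph{Step 5: the even part.} At each point $s$ where $A$ is differentiable, let
$$J(s,b)=\det\bigl(A(s)b,\ \partial_1A(s)b,\dots,\partial_mA(s)b\bigr),$$
the derivatives being taken along an oriented orthonormal basis of the tangent space. This is a homogeneous polynomial of degree $m+1$ in $b$, with bounded measurable coefficients.

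Fix $b\ne0$ and let $\theta(s)=A(s)b/|A(s)b|$. Since $\theta(s)\perp\varphi(s)$, the maps $\theta$ and $\varphi$ are homotopic. We have $|A(s)b|=v^\ev(b)/F^\ev(\theta(s))$, and $J(s,b)$ is $|A(s)b|^{m+1}$ times the signed Jacobian of $\theta$. The degree formula for Lipschitz maps states that $\int(f\circ\theta)\,\mathrm{Jac}\,\theta=\deg\theta\int f$ for continuous $f$ (Federer, 1969, 4.1.26). Hence, for every continuous $h$ that is positively homogeneous of degree $k\ge0$,
\begin{equation}\label{deg}
\int_{\Sp^m}h(A(s)b)J(s,b)\,ds=I(h)\,v^\ev(b)^{m+1+k},\qquad
I(h)=\deg\varphi\int_{\Sp^m}\frac{h}{(F^\ev)^{m+1+k}}.
\end{equation}
Taking $h=1$ and $h=|\cdot|^2$ shows that $P_1=(v^\ev)^{m+1}$ and $P_2=(v^\ev)^{m+3}$ are polynomials. Since $P_2^{m+1}=P_1^{m+3}$, unique factorization implies that $P_1$ divides $P_2$. Thus $q=(v^\ev)^2$ is a polynomial. By homogeneity it is a quadratic form, and it is positive definite.

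\emph{Step 6: the odd part.} Let $I_j=I((F^\od)^j)$. Then $I_0>0$, and $I_j=0$ for odd $j$ by symmetry. By \eqref{evod}, \eqref{deg} and the binomial formula, the polynomial $T_k(b)=\int\{\ell(s)'b\}^kJ(s,b)\,ds$ satisfies
\begin{equation}\label{Tk}
T_k=q^{(m+1)/2}\sum_{j\le k,\ j\text{ even}}\binom kjI_j\,q^{j/2}(-v^\od)^{k-j}.
\end{equation}
The case $k=1$ gives $v^\od=N/q^r$ for a polynomial $N$ and an integer $r\ge0$. Take $r$ minimal, and suppose that $r\ge1$, so that $q$ does not divide $N$. Take $k=m+1$ and multiply \eqref{Tk} by $q^{rk-(m+1)/2}$:
$$q^{rk-(m+1)/2}\,T_k=\sum_{j\le k,\ j\text{ even}}\binom kjI_j\,q^{j/2+rj}(-N)^{k-j}.$$
The left-hand side and all terms with $j>0$ are divisible by $q$. Hence $q$ divides $N^k$. This is a contradiction, because a positive definite quadratic form in at least two variables is irreducible over $\R$. So $r=0$, and $v^\od$ is a polynomial. Being homogeneous of degree one, it is linear.
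\end{proof}

\section{Proofs}

Let $W^*=\{(x,u)\in W:x\ne0\}$. We call $x$ the \emph{portfolio} of the point $(x,u)$. The \emph{graph} of a history $Y$ is the subspace $\{(x,x'Y):x\in\R^m\}$ of $W$. We write $x\otimes u$ for the history $(u_1x,u_2x,\dots)$, whose norm is $|x|\,\|u\|$.

We shall repeatedly use the fact that \emph{points of $W$ with linearly independent portfolios lie on a common graph}. Indeed, given such points $(x_i,u_i)$, choose vectors $x_i^*$ with $x_i'x_j^*=\mathbf 1_{\{i=j\}}$ and take $Y=\sum_ix_i^*\otimes u_i$.

The next lemma turns almost sure relations into relations valid for all histories.

\begin{lem}\label{ae}
Under {\bf A1}, the law of $Y_{t-1}$ has full support in $\cY$. Let $x\neq0$, let $f_1,f_2$ be continuous on $\cY$, and let $g$ be a Borel function such that
$$f_1(Y_{t-1})\le g(x'Y_{t-1})\le f_2(Y_{t-1})\quad\text{a.s.}$$
Then $f_1(\tilde Y)\le f_2(Y)$ whenever $x'\tilde Y=x'Y$.
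\end{lem}

\begin{proof}
Given $\cF_{t-p-1}$, the vector $(y_{t-1},\dots,y_{t-p})$ has a law equivalent to the Lebesgue measure on $\R^{mp}$. Translation by a history $Z$ with finitely many nonzero terms therefore preserves the null sets of the law of $Y_{t-1}$. The support of this law is nonempty, closed and invariant under a dense set of translations, so it equals $\cY$.

If in addition $x'Z=0$, then $f_1(Y+Z)\le g(x'Y)\le f_2(Y)$ for almost every $Y$. By continuity, $f_1(Y+Z)\le f_2(Y)$ for every $Y$. Any $Z\in\cY$ with $x'Z=0$ is the limit of its truncations, which gives the result.
\end{proof}

\subsection{Proof of Lemma~\ref{equiv}}

Clearly i) implies ii). Under ii), fix $x\neq0$ and pass to an a.s.\ convergent subsequence. This shows that $V(x,Y_{t-1})$ is a.s.\ a Borel function of $x'Y_{t-1}$. Lemma~\ref{ae} with $f_1=f_2=V(x,\cdot)$ gives iv).

Under iv), the function
\begin{equation}\label{defF}
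F(x,u)=V\bigl(x,\ x\otimes u/|x|^2\bigr)
\end{equation}
is continuous on $W^*$, and $F(x,x'Y)=V(x,Y)$ for all $x\ne0$ and all $Y$. With this rule, every strategy has conditional violation probability $\alpha$ whenever it holds a position. This proves iii).

Under iii), fix $x\ne0$ and let $\pi=P\{x'y_t<-\rho(x,x'Y_{t-1})\mid\cF_{t-1}\}$, so that $E\pi=\alpha$. If $P(\pi>\alpha)>0$, the strategy $x\mathbf 1_{\{\pi>\alpha\}}$ has a violation rate above $\alpha$. Thus $\pi=\alpha$ a.s. The conditional distribution function of $x'y_t$ is continuous and strictly increasing, so i) follows. \qed

\subsection{Proof of Theorem~\ref{main}}

Under a) or b), $V(x,Y)$ depends on $Y$ only through $x'Y$, and Lemma~\ref{equiv} provides an exact rule. Conversely, suppose that an exact rule exists, and define $F$ by \eqref{defF}. This function is continuous and positively homogeneous on $W^*$, and
\begin{equation}\label{ongraph}
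F(x,x'Y)=-x'\mu(Y)+v(\Sigma(Y)'x),\qquad F^\ev(x,x'Y)=v^\ev(\Sigma(Y)'x).
\end{equation}
The number $2v^\ev(b)$ is the distance between the quantiles of orders $\alpha$ and $1-\alpha$ of $b'\eta$. It is positive for $b\neq0$. Thus $v$ is admissible, $v^\ev\ge c_0|\cdot|$ for some $c_0>0$, and $F^\ev>0$ on $W^*$.

\emph{Step 1: $F$ extends to a Lipschitz function on $W$.} By {\bf A3}, there is a constant $L$ such that $|v(b+\tilde b)-v(b)-v(\tilde b)|\le Lv^\ev(\tilde b)$ for all $b,\tilde b$. If $z$ and $w$ have linearly independent portfolios, they lie on a common graph, and \eqref{ongraph} gives
\begin{equation}\label{qadd}
|F(z+w)-F(z)-F(w)|\le LF^\ev(w).
\end{equation}
Since $m\ge2$, such pairs are dense. So \eqref{qadd} holds whenever $z$, $w$ and $z+w$ are in $W^*$.

The functions $\mu$ and $\Sigma$ are bounded on some ball $\{\|Y\|\le\varepsilon\}$. Therefore $|F(x,u)|\le C|x|$ when $\|u\|\le\varepsilon|x|$. Given any $z=(x,u)\in W^*$, choose $x_1$ with $|x_1|=2|x|+\|u\|/\varepsilon$, and write $z=(x-x_1,u)+(x_1,0)$. The preceding bound applies to both terms, so \eqref{qadd} yields $|F(z)|\le C_1\|z\|$. Using \eqref{qadd} again, we obtain
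$$|F(z+w)-F(z)|\le(1+L)C_1\|w\|$$
for $z,w,z+w\in W^*$. By continuity the condition $w\in W^*$ can be dropped. Hence $F$ has a Lipschitz extension to $W$. The extension is positively homogeneous, has $F^\ev\ge0$, and satisfies \eqref{qadd} everywhere.

\emph{Step 2: the degenerate case.} Suppose that $F^\ev(0,u)=0$ for all $u\in U$. By \eqref{qadd}, $F(x,u)=F(x,0)+F(0,u)$, and $F(0,\cdot)$ is additive. Being continuous, it is linear. This is case a).

\emph{Step 3: the quantiles of the innovation.} Otherwise, choose $u_0$ with $F^\ev(0,u_0)>0$. The restriction of $F$ to the $(m+1)$-dimensional space $X=\R^m\times\R u_0$ is admissible. We check the hypothesis of Proposition~\ref{geo}.

Let $\jmath$ be a linear bijection from $\R^m$ onto a hyperplane of $X$. Write $\jmath(b)=(Cb,(e'b)u_0)$, with a matrix $C$ and a vector $e$. Choose invertible matrices $C_i\to C$, and let $\jmath_i(b)=(C_ib,(e'b)u_0)$. The range of $\jmath_i$ is a graph. By \eqref{ongraph},
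$$F\circ\jmath_i=v\circ T_i+\ell_i$$
for some matrices $T_i$ and linear forms $\ell_i$. Taking even parts gives $c_0|T_ib|\le F^\ev(\jmath_i(b))$. Thus $(T_i)$ is bounded, and then so is $(\ell_i)$. Along a subsequence we get $F\circ\jmath=v\circ T+\ell$. The matrix $T$ is invertible, because $v^\ev(Tb)=F^\ev(\jmath(b))>0$ for $b\ne0$. So $F\circ\jmath\circ T^{-1}-v$ is linear, as required.

Proposition~\ref{geo} now gives $v(b)=c'b+(b'Mb)^{1/2}$, with $M$ positive definite.

\emph{Step 4: the dynamics.} Equation \eqref{ongraph} becomes
$$F^\od(x,x'Y)=-x'\{\mu(Y)-\Sigma(Y)c\},\qquad F^\ev(x,x'Y)^2=x'\Sigma(Y)M\Sigma(Y)'x.$$
On each graph, $F^\od$ is therefore linear and $Q=(F^\ev)^2$ is a quadratic form. The identities
$$F^\od(z+w)=F^\od(z)+F^\od(w),\qquad Q(z+w)+Q(z-w)=2Q(z)+2Q(w)$$
hold for pairs with linearly independent portfolios, and by continuity for all pairs. Thus $F^\od$ is a continuous linear form on $W$. By the theorem of Jordan and von Neumann (1935), $Q$ is a continuous nonnegative quadratic form on $W$. This is case b), and \eqref{form} is the identity $F=F^\od+Q^{1/2}$ written in coordinates. \qed

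\subsection{Proof of Corollary~\ref{long}}

Here $V(x,Y)^2=x'H(Y)x$, where $H$ is a positive multiple of $\Sigma\Sigma'$. By Lemma~\ref{ae} and homogeneity, there is a nonempty open convex cone $O\subset\R^m\setminus\{0\}$ such that $V(x,Y)=F(x,x'Y)$ for $x\in O$, with $F$ given by \eqref{defF}. Consider a segment of $O\times U$. If its endpoints have linearly independent portfolios, it lies on a graph, and $F^2$ is a polynomial of degree at most two along it. By continuity, this is true for every segment.

Let $E$ be a finite-dimensional subspace of $W$ which meets $O\times U$. On each small box in $E\cap(O\times U)$, Lagrange interpolation in one coordinate after another shows that $F^2$ is a polynomial. By connectedness, it is one polynomial on $E\cap(O\times U)$. By homogeneity, it is a quadratic form. These forms are compatible as $E$ increases, so they define a quadratic form $Q$ on $W$. It is bounded on some open ball, hence continuous.

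The identity $x'H(Y)x=Q(x,x'Y)$ holds for $x\in O$. Both sides are polynomials in $x$, so it holds for all $x$. In particular $Q\ge0$ on $W^*$, and thus on $W$. \qed

\subsection{Proof of Theorem~\ref{stab}}

The argument adapts the comparison of Gaussian averages used for normed spaces by Kwapie\'n (1972) and by Figiel, Lindenstrauss and Milman (1977). Convexity is not available here and is not used.

Let $N=m+p$. For $(x,u)\in\R^m\times\R^p$ with $x\neq0$, put
\begin{equation}\label{Fsup}
F(x,u)=\sup_{Y\in\cY_p,\ x'Y=u}V(x,Y)=\sup_{Y\in\cY_p}V\bigl(x,\ Y+x\otimes(u-x'Y)/|x|^2\bigr).
\end{equation}
This function is lower semicontinuous, and $F(sz)=|s|F(z)$ for real $s\ne0$. By \eqref{mult} and Lemma~\ref{ae},
\begin{equation}\label{sand}
V(x,Y)\le F(x,x'Y)\le\lambda V(x,Y)\qquad(x\ne0,\ Y\in\cY_p).
\end{equation}
Let $z_1,\dots,z_r\in\R^N$ have linearly independent portfolios. They lie on the graph of some $Y\in\cY_p$, and $V(\cdot,Y)^2$ is a quadratic form. For independent random signs $\varepsilon_i$, \eqref{sand} therefore gives
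\begin{equation}\label{type}
\lambda^{-2}\sum_iF(z_i)^2\le EF\Bigl(\sum_i\varepsilon_iz_i\Bigr)^2\le\lambda^2\sum_iF(z_i)^2.
\end{equation}

Fix a countable dense set $Z\subset\R^N$ in which any $m$ distinct points have linearly independent portfolios. Almost every iid standard Gaussian sequence gives such a set. Let $z_1,\dots,z_r\in Z$ be distinct, let $c_i>0$, and let $g_i$ be iid $\mathcal N(0,1)$ variables. We claim that, if $1\le r\le m^j$,
\begin{equation}\label{gauss}
\lambda^{-2j}\sum_ic_iF(z_i)^2\le EF\Bigl(\sum_i\sqrt{c_i}\,g_iz_i\Bigr)^2\le\lambda^{2j}\sum_ic_iF(z_i)^2.
\end{equation}
For $j=0$ this follows from homogeneity. For $j\ge1$, split the indices into at most $m$ nonempty groups of size at most $m^{j-1}$. The sums over the groups are independent and symmetric. Their portfolios are a.s.\ linearly independent. Indeed, their Gram determinant is a polynomial in the $g_i$, which is nonzero when exactly one $g_i$ in each group is nonzero. Multiply the group sums by independent random signs, apply \eqref{type} conditionally on the $g_i$, and use the induction hypothesis in each group. This proves \eqref{gauss}.

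Now let $(c_z)$ and $(\tilde c_z)$ be nonnegative, finitely supported families indexed by $Z$. We claim that
\begin{equation}\label{dual}
\sum_zc_z\,zz'=\sum_z\tilde c_z\,zz'\quad\text{implies}\quad\sum_zc_zF(z)^2\le\lambda^{4k}\sum_z\tilde c_zF(z)^2.
\end{equation}
Apply Carath\'eodory's theorem for cones to the vectors $(zz',F(z)^2)$. It allows us to assume, without changing any of the four sums, that each family has at most $N(N+1)/2+1\le N^2\le m^k$ nonzero terms. The two corresponding Gaussian sums have the same covariance matrix, hence the same law. So \eqref{dual} follows from \eqref{gauss} with $j=k$.

By Farkas' lemma, \eqref{dual} implies that the linear inequalities
$$F(z)^2\le z'\Gamma z\le\lambda^{4k}F(z)^2,\qquad z\in Z_0,$$
have a symmetric solution $\Gamma$ for every finite $Z_0\subset Z$. The set of solutions is compact once the matrices $zz'$, $z\in Z_0$, span the symmetric matrices. Such a $Z_0$ exists because $Z$ is dense. Hence one matrix $\Gamma$ satisfies the inequalities on all of $Z$, and it is positive semidefinite.

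Let $Q(z)=z'\Gamma z$. In view of \eqref{sand},
$$V(x,Y)^2\le Q(x,x'Y)\le\lambda^{4k+2}V(x,Y)^2$$
whenever $(x,x'Y)\in Z$. The correction of $Y$ used in \eqref{Fsup} shows that such pairs $(x,Y)$ are dense in $\R^m\times\cY_p$. By continuity the inequalities hold on all of this space. It remains to define $H_p$ by $x'H_p(Y)x=Q(x,x'Y(1),\dots,x'Y(p))$. \qed

\subsection{Proof of Theorem~\ref{rca}}

\emph{Part i).} If \eqref{cf} holds, the law of $x'y$ under $K(Y)$ depends on $Y$ only through $x'Y$. Lemma~\ref{equiv} then gives exact rules at every level.

Conversely, suppose that such rules exist. Apply Lemma~\ref{equiv} iv) to $x$ and $-x$ at all levels. It shows that the law of $x'y$ under $K(Y)$ depends on $Y$ only through $x'Y$. The left-hand side of \eqref{cf} is jointly continuous in $(x,Y)$ by {\bf A1}. As in \eqref{defF}, it thus defines a continuous function $\Phi$ on $W^*$.

Let $\chi=(2-2\,\mathrm{Re}\,\Phi)^{1/2}$. Then $\chi(x,x'Y)$ is the norm of $e^{ix'y}-1$ in $L^2(K(Y))$. It follows that
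$$|\Phi(z+w)-\Phi(z)|\le\chi(w),\qquad\chi(z+w)\le\chi(z)+\chi(w)$$
for points with linearly independent portfolios. By continuity, this holds whenever $z,w,z+w\in W^*$. Let $z=(x,u)\to0$ in $W^*$, and write $z=(x-x_1,u)+(x_1,0)$ with $|x_1|=\|z\|^{1/2}$. Each of the two terms has a portfolio tending to 0 and lies on the graph of a history tending to 0. Therefore $\chi(z)\to0$. So $\Phi$ is uniformly continuous on $W^*$, and it extends continuously to $W$ with $\Phi(0)=1$.

If $z_1,\dots,z_m$ have linearly independent portfolios, then $(s_1,\dots,s_m)\mapsto\Phi(\sum_is_iz_i)$ is a characteristic function. Positive definiteness is preserved by pointwise limits, so this function is positive definite for all $z_1,\dots,z_m\in W$. This proves the first assertion.

By Bochner's theorem, $s\mapsto\Phi(sz)$ is the characteristic function of a law $P_z$. For any $z,w\in W$, there is also a random pair $(X_1,X_2)$ such that $s_1X_1+s_2X_2$ has the law $P_{s_1z+s_2w}$ for all $s_1,s_2$. Suppose that all the $K(Y)$ have finite second moments. Then so does $P_z$ for $z\in W^*$, and hence for all $z\in W=W^*+W^*$. It follows that the mean of $P_z$ is linear in $z$, and that its second moment and its variance are nonnegative quadratic forms. The square root of the second moment is a seminorm, which is lower semicontinuous by Fatou's lemma. By Baire's theorem it is continuous on $W$. It dominates the absolute mean and the standard deviation, so the mean and the variance are continuous too. Evaluating them at $(x,x'Y)$ proves the second assertion.

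\emph{Part ii).} If the representation holds, the law of $x'y$ under $K_m(Y)$ depends on $Y$ only through $x'Y$, and Lemma~\ref{equiv} applies.

Conversely, let $\Phi_m$ be the function given by i) for the first $m$ assets. Let $x\in\R^m\setminus\{0\}$, and let $u$ be its observed virtual history. Both $\Phi_m(x,u)$ and $\Phi_{m+1}((x,0),u)$ are versions of $E(e^{ix'y_t}\mid u)$. By Lemma~\ref{ae}, the law of $u$ has full support in $U$. By continuity, $\Phi_{m+1}$ therefore extends $\Phi_m$.

We obtain a single function $\Phi(x,u)$, defined for all finitely supported $x$ and all $u\in U$. Since $m$ is arbitrary, it is continuous and positive definite on every finite-dimensional subspace. The theorems of Bochner and Kolmogorov provide variables $(B_i)$ and $(A_j)$ such that
\begin{equation}\label{boch}
\Phi(x,u)=E\exp\Bigl\{i\Bigl(\sum_lx_lB_l+\sum_ju_jA_j\Bigr)\Bigr\}
\end{equation}
for finitely supported $x$ and $u$. For any $u\in U$, the sequence obtained by keeping only the coordinates $p<j\le\tilde p$ tends to 0 in $U$ as $p,\tilde p\to\infty$. Since $\Phi(0,\cdot)$ is continuous at 0, the series $\sum_ju_jA_j$ is Cauchy in probability. So it converges in probability, and \eqref{boch} extends to all $u\in U$. Taking $u=x'Y$ and using \eqref{cf} completes the proof. \qed

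\subsection{Proof of Theorem~\ref{half}}

Let $(e_i)$ be the canonical basis of $\R^m$. Put $f_k=(e_{2k-1}-e_{2k})/\sqrt2$ and $d_k=f_k'y_{t-1}$. We first show that, for an absolute constant $c_1>0$,
\begin{equation}\label{gap}
P\Bigl(\max_{k\in S}|d_k|\le c_1\tau_{t-1}\sqrt{\kappa\log m}\Bigr)\to0.
\end{equation}
This statement concerns only the law of $(Y_{t-2},\tau_{t-1},y_{t-1})$. Since $\Sigma_{t-1}\Sigma_{t-1}'\succeq\kappa I_m$, we may assume that
$$y_{t-1}=w+\tau_{t-1}\sqrt\kappa\,\xi,$$
where $\xi\sim\mathcal N(0,I_m)$ is independent of $(Y_{t-2},\tau_{t-1},w)$.

Let $\Pi$ be the orthogonal projection on the span of $x_1,\dots,x_n,g_1,\dots,g_q$. Let $\mathcal G=\sigma(Y_{t-2},\tau_{t-1},w,\Pi\xi)$. By \eqref{info}, the reported VaRs and the set $S$ are $\mathcal G$-measurable. Moreover, $d_k/(\tau_{t-1}\sqrt\kappa)$ is the sum of a $\mathcal G$-measurable term and of $X_k=f_k'(I_m-\Pi)\xi$. The centered Gaussian vector $(X_k)$ is independent of $\mathcal G$.

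The $f_k$ are orthonormal, and orthogonal to all the $x_l$. Hence $\sum_k|\Pi f_k|^2\le q$. The set $S'=\{k\in S:|\Pi f_k|\le1/2\}$ therefore has at least $\lceil n/2\rceil-4q\ge m/20-1$ elements. For distinct $k,l\in S'$, the standard deviation of $X_k-X_l$ is at least $\sqrt2-1$.

We use three standard facts on a centered Gaussian vector with $r$ coordinates. If the differences between coordinates have standard deviations at least $\varepsilon$, the expected maximum is at least a universal multiple of $\varepsilon\sqrt{\log r}$ (Sudakov's inequality). The variance of the maximum is at most the largest variance of a coordinate. See Boucheron, Lugosi and Massart (2013) for both. Finally, a translation cannot increase the probability of a symmetric convex set (Anderson, 1955).

Conditionally on $\mathcal G$, and for large $m$, the variable $\max_{k\in S'}X_k$ thus has mean at least $2c_1\sqrt{\log m}$ and variance at most 1. By the inequalities of Anderson and Chebyshev, the conditional probability of the event in \eqref{gap} is at most
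$$P\Bigl(\max_{k\in S'}|X_k|\le c_1\sqrt{\log m}\Bigm|\mathcal G\Bigr)\le\frac1{c_1^2\log m}.$$
This proves \eqref{gap}.

Let $\sigma_k=|\Sigma_t'x_k|$. By {\bf A4},
$$\sigma_k^2\ge\frac\kappa4\bigl(y_{2k-1,t-1}^2+y_{2k,t-1}^2\bigr)\ge\frac\kappa4d_k^2.$$
With probability tending to one, we thus have $\sigma_{k^*}\ge c_1\kappa\tau_{t-1}\sqrt{\log m}/2$. The law of $\tau_{t-1}$ is fixed and $\rho_{k^*}=o_P(\sqrt{\log m})$, so $\rho_{k^*}/\sigma_{k^*}\to0$ in probability. Let $D$ be the distribution function of $\tau_t\zeta_{1t}$. It is continuous, it does not depend on $m$, and $D(0)=1/2$. Since $k^*$ is $\cF_{t-1}$-measurable, the violation rate equals $E\,D(-\rho_{k^*}/\sigma_{k^*})$, which tends to $1/2$. \qed

\bigskip
\begin{center}{\Large\bf References}\end{center}
\begin{description}
\item[Aielli, G.P.] (2013) Dynamic conditional correlation: on properties and estimation. {\it Journal of Business \& Economic Statistics} 31, 282--299.
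\item[Anderson, T.W.] (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proceedings of the American Mathematical Society} 6, 170--176.
\item[Berkowitz, J. and J. O'Brien] (2002) How accurate are Value-at-Risk models at commercial banks? {\it Journal of Finance} 57, 1093--1111.
\item[Boucheron, S., Lugosi, G. and P. Massart] (2013) {\it Concentration Inequalities: A Nonasymptotic Theory of Independence.} Oxford University Press.
\item[Caporin, M., Girolimetto, D. and E. Lopetuso] (2026) Multivariate GARCH and portfolio variance prediction: a forecast reconciliation perspective. arXiv:2603.17463.
\item[Caporin, M. and M. McAleer] (2008) Scalar BEKK and indirect DCC. {\it Journal of Forecasting} 27, 537--549.
\item[Comte, F. and O. Lieberman] (2000) Second-order noncausality in multivariate GARCH processes. {\it Journal of Time Series Analysis} 21, 535--557.
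\item[Ding, Z. and R.F. Engle] (2001) Large scale conditional covariance matrix modeling, estimation and testing. {\it Academia Economic Papers} 29, 157--184.
\item[Federer, H.] (1969) {\it Geometric Measure Theory.} Springer.
\item[Figiel, T., Lindenstrauss, J. and V.D. Milman] (1977) The dimension of almost spherical sections of convex bodies. {\it Acta Mathematica} 139, 53--94.
\item[Francq, C. and J.M. Zako\"ian] (2018) Estimation risk for the VaR of portfolios driven by semi-parametric multivariate models. {\it Journal of Econometrics} 205, 381--401.
\item[Francq, C. and J.M. Zako\"ian] (2019) Virtual Historical Simulation for estimating the conditional VaR of large portfolios. arXiv:1909.04661.
\item[Gromov, M.] (1967) On a geometric hypothesis of Banach. {\it Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 31, 1105--1114.
\item[Jordan, P. and J. von Neumann] (1935) On inner products in linear, metric spaces. {\it Annals of Mathematics} 36, 719--723.
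\item[Ju, X. and N.D. Pearson] (1999) Using Value-at-Risk to control risk taking: how wrong can you be? {\it Journal of Risk} 1(2), 5--36.
\item[Kwapie\'n, S.] (1972) Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. {\it Studia Mathematica} 44, 583--595.
\item[Lu, X. and K. Yang] (2026) A proof of Banach's isometric conjecture. arXiv:2608.13536.
\item[Montejano, L.] (1991) Convex bodies with homothetic sections. {\it Bulletin of the London Mathematical Society} 23, 381--386.
\item[Nicholls, D.F. and B.G. Quinn] (1982) {\it Random Coefficient Autoregressive Models: An Introduction.} Springer.
\item[Nijman, T. and E. Sentana] (1996) Marginalization and contemporaneous aggregation in multivariate GARCH processes. {\it Journal of Econometrics} 71, 71--87.
\item[Santos, A.A.P., Nogales, F.J. and E. Ruiz] (2013) Comparing univariate and multivariate models to forecast portfolio Value-at-Risk. {\it Journal of Financial Econometrics} 11, 400--441.
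\item[Sentana, E.] (1995) Quadratic ARCH models. {\it Review of Economic Studies} 62, 639--661.
\item[Tsay, R.S.] (1987) Conditional heteroscedastic time series models. {\it Journal of the American Statistical Association} 82, 590--604.
\end{description}

\end{document}
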